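# Online Kullback–Leibler Control of Large Networks: Minimax Regret and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies real-time control of a network of $N$ locally interacting agents. At each step a controller chooses the law of the next joint state. It pays the Kullback–Leibler (KL) divergence from a passive dynamics, plus a sum of local state costs that vary arbitrarily and are revealed afterwards. The known regret bounds for this problem are polylogarithmic in the horizon $T$, but exponential in $N$. We construct a strategy with regret $O(N\sqrt T)$ on every network of bounded degree, with no assumption on the mixing time of the network or on weakness of the interactions, and we show that this bound is optimal. The regret is smaller when the optimal average cost is smoother. For finitely parametrized costs, the regret per agent is of order $\sqrt T$ in the presence of a first-order phase transition and is $o(\sqrt T)$ in its absence. For a long line of agents tracking individual targets, the minimax regret per agent is $\Theta(\log T)$ below a critical coupling, $\Theta(T^{7/15})$ at that coupling, and $\Theta(\sqrt T)$ above it.

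## I. Introduction

In an online Markov decision process (MDP) [1], [2], a controller steers a system with known dynamics through an arbitrary sequence of costs. Its regret is its excess cost over the best stationary policy in hindsight. Guan, Raginsky and Willett [3] posed this problem for Todorov's MDPs with KL control cost [4]. They gave a "lazy" strategy with regret $O(T^{3/4+\epsilon})$ and asked whether $O(\sqrt T)$ is attainable. Neu and Gómez [5] then showed that following the leader has regret $O(\log^2T)$.

These results concern a fixed state space as $T\to\infty$. Much of the interest of KL control, however, lies in systems with many components, where it turns control into inference in a graphical model [6]. The bounds of [3] and [5] grow at least as fast as $1/(1-\alpha)$, where $\alpha$ is the Dobrushin coefficient of the passive dynamics. Already for $N$ independent two-state agents that flip with probability $p\ne1/2$, we have $1-\alpha\le(4p(1-p))^{N/2}$. The bounds therefore say nothing until $T$ is exponential in $N$. This paper determines what can be guaranteed per agent, however large the network is.

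### A. Brief problem statement and motivating examples

The agents are the vertices of a graph of bounded degree. Left alone, each agent moves at random, with probabilities that may depend on its neighbors. The state cost is a sum of bounded terms, one for each neighborhood, and the environment may change every term at every step. The controller may choose any law for the next joint state, at the price of its divergence from the passive law.

One example is a team version of the tracking problem of [3]. Each tracker walks on a terrain graph and pays for its distance to its own target. Linked trackers also pay for colliding or for breaking formation.

A second example, which we solve up to constants, is a line of agents with two positions each. Every agent tends to stay where it is. It pays for disagreeing with a neighbor and for missing its own arbitrarily moving target. When the coupling is strong, a very small bias in the targets decides which way the whole line should lean.

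### B. Our contributions and comparison with relevant literature

1. Every network admits regret $O(N\sqrt T)$, with a constant that depends only on local parameters (Theorem 1). No bound of the form $N\cdot o(\sqrt T)$ holds for all networks (Theorem 3). Thus the rate asked for in [3] is the minimax rate per agent.
2. More precisely, the regret is bounded above and below in terms of a static quantity: the loss caused by misspecifying the state cost by about $T^{-1/2}$ per agent (Theorems 1 and 2). No mixing time enters.
3. Consequently, regret exponents are determined by critical exponents (Corollary 1 and Theorem 3).

The closest work on networks is by Raginsky and Nedić [7]. Their default behavior is a fixed product distribution, so there is no passive dynamics and no cost of moving between distributions. They obtain regret $O(N^2\log T)$ for a centralized strategy. Under a Dobrushin-type weak-coupling condition, they also obtain polylogarithmic regret for a decentralized strategy based on Glauber dynamics.

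For online learning without a state, Abernethy et al. [8] related regret to the smoothness of the optimal expected loss, and Theorem 2 adapts their lower-bound argument. The difficulty here is the upper bound, because a change of policy may cost of order $N$. General minimax frameworks for learning with dynamics appear in [9], [10]. Xu [11] uses a convexity gain to pay for tracking costs in a different online control model.

Our strategy keeps the phases of [2], [3]. The new ingredient is a local correction within each phase, which earns a quadratic gain whenever the policy for that phase was badly chosen. It can be viewed as a causal counterpart of the strict convexity of the pressure [12]. It makes long phases harmless, as mini-batches are in smooth stochastic optimization [13]. We also use Lasry–Lions smoothing [14], approximate quadratic bounds as in [15], and a forecast in the spirit of defensive forecasting [16].

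Our results concern regret. The strategy is centralized, and we do not claim that it runs in time polynomial in $N$.

### C. Organization of the paper

Section II states the problem and the results. Section III collects properties of optimal policies. Section IV describes the strategy, and Section V proves the upper bound. Section VI treats lower bounds and phase transitions. Intermediate results are proved in the Appendix.

### D. Notation

The graph has vertex set $V$, with $|V|=N$, and maximum degree at most $\Delta$. The set $\partial i$ consists of $i$ and its neighbors. Each agent has a state in a set $\mathsf S$ of size $q$, and $\mathsf X=\mathsf S^V$.

We write $\mathcal L$ for the vector space of *local* functions $f(x)=\sum_i\varphi_i(x_{\partial i})$. The span of $f$ is $\|f\|_s=\max f-\min f$. The largest change in $f$ caused by changing one coordinate is $\operatorname{osc}(f)$, so $\|f\|_s\le N\operatorname{osc}(f)$. The mean of $f$ under a distribution $\pi$ is $\pi f$, and $D$ is the KL divergence.

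## II. Problem formulation and the main results

### A. The model

The initial state $X_1=x_1$ is arbitrary. At each time $t=1,2,\dots$, the controller selects a Markov matrix $P_t$ on $\mathsf X$ and draws $X_{t+1}\sim P_t(X_t,\cdot)$. It then learns $f_t\in\mathcal F$ and pays
$$f_t(X_t)+D\big(P_t(X_t,\cdot)\,\|\,P^*(X_t,\cdot)\big).$$

**Assumption 0 (Oblivious environment).** The sequence $f_1,f_2,\dots$ does not depend on the states.

**Assumption 1 (Local passive dynamics).** We have $P^*(x,y)=\prod_ip_i(y_i|x_{\partial i})$. For each $i$ there is an irreducible aperiodic directed graph $H_i$ on $\mathsf S$ such that $p_i(y_i|x_{\partial i})\ge\delta>0$ if $(x_i,y_i)$ is an edge of $H_i$, and $p_i(y_i|x_{\partial i})=0$ otherwise.

**Assumption 2 (Local state costs).** The set $\mathcal F\subset\mathcal L$ is compact and convex, and $\operatorname{osc}(f)\le B$ on $\mathcal F$.

For $N=1$, Assumption 1 says only that $P^*$ is irreducible and aperiodic. The class of all local functions with $0\le\varphi_i\le1$ satisfies Assumption 2 with $B=\Delta+1$.

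Fix $r\ge1$ such that, in each $H_i$, every vertex can be reached from every vertex in exactly $r$ steps. A trajectory is *admissible* if each agent $i$ walks along $H_i$. Unless stated otherwise, $c$ and $C$, with or without subscripts, are positive constants depending only on $(q,\Delta,\delta,r,B)$.

### B. Strategies and regret

A strategy chooses $P_t$ as a function of $f_1,\dots,f_{t-1}$. Let $C_T$ be its total cost up to time $T$, and let $\bar f_T=T^{-1}\sum_{t\le T}f_t$. The optimal average cost for a fixed $f$ is
$$\lambda(f)=\min_{(P,\pi):\,\pi P=\pi}\ \sum_x\pi(x)\big[f(x)+D(P(x,\cdot)\|P^*(x,\cdot))\big].$$
We use the steady-state regret of [3], taken against all stationary policies, and its minimax value:
$$R_T=\mathbb EC_T-T\lambda(\bar f_T),\qquad R_T^*=\inf_{\text{strategies}}\ \sup_{f_1,\dots,f_T\in\mathcal F}R_T .$$

*Remark 1.* One may instead start the comparison policy at $x_1$. If that policy is $\rho$-contractive in total variation, the argument of [3, Sec. V, Step 1] bounds this regret by $R_T+CN/(1-\rho)$. Our lower bounds also hold against comparison policies started at $x_1$ (Remark 4).

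### C. The main results

Let $\pi_f$ be the invariant distribution of the optimal policy for $f$. If this policy is used when the true cost is $f+u$, the excess average cost is
$$W(f,u)=\lambda(f)+\pi_fu-\lambda(f+u)\ \ge0 .$$

We measure the size of $u$ as follows. Consider admissible trajectories, over times $0,\dots,r+1$, of the agents within distance $2$ of $i$. A *move* of agent $i$ is an ordered pair $(y,y')$ of such trajectories that agree except possibly for agent $i$ at times $1,\dots,r$. For $u\in\mathcal L$, the *increment* $\sum_{s=1}^r[u(y_s)-u(y'_s)]$ does not depend on the remaining agents. Define a Euclidean seminorm by
$$\|u\|^2=\tfrac12\sum_{i}\big(\text{mean squared increment of }u\text{ over the moves of }i\big).$$
For example, if $\mathsf S=\{\pm1\}$, $r=1$ and $u(x)=\sum_iu_ix_i$, then $\|u\|^2=\sum_iu_i^2$.

For $\chi>0$, put
$$\varepsilon(\chi)=\sup\big\{W(f,u)-\chi\|u\|^2:\ f\in\mathcal F,\ u\in\operatorname{span}(\mathcal F-\mathcal F)\big\}.$$

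**Theorem 1.** *Under Assumptions 0–2, there is a strategy such that, for every $T$ and every cost sequence,*
$$R_T\ \le\ C\sum_{j=0}^{\lfloor\log_2T\rfloor}\ \inf_{\chi\ge1}\big\{N\chi+2^j\varepsilon(\chi)\big\}\ \le\ C'N\sqrt T. \tag{1}$$

**Theorem 2.** *Under the same assumptions, if $f\pm u\in\mathcal F$ and $\eta=(3T)^{-1/2}$, then*
$$R_T^*\ \ge\ \frac T2\big[W(f,\eta u)+W(f,-\eta u)\big]-CN .$$

To compare these bounds, consider a sequence of networks with $N\to\infty$ and common local parameters. On each, let $f^\theta=f^0+\sum_{l=1}^k\theta_lu^l$, where $k$ is fixed and $f^0,u^1,\dots,u^k$ are local functions with uniformly bounded $\operatorname{osc}$. Suppose that $\|f^\theta-f^0\|^2\ge cN|\theta|^2$, and that $\ell(\theta)=\lim_N\lambda(f^\theta)/N$ exists for all $\theta\in\mathbb R^k$. Take $\mathcal F=\{f^\theta:\theta\in\Theta\}$ for a compact convex set $\Theta$, and set
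$$\bar R(T)=\limsup_{N\to\infty}R^*_T/N,\qquad\omega(\theta,v)=2\ell(\theta)-\ell(\theta+v)-\ell(\theta-v).$$
In this setting, constants may also depend on the family.

**Corollary 1.**

1. *If $\ell$ is not differentiable at some interior point of $\Theta$, then $\bar R(T)\asymp\sqrt T$.*
2. *If $\ell$ is differentiable at every point of $\Theta$, then $\bar R(T)=o(\sqrt T)$.*
3. *Suppose that $\omega(\theta,v)\le C|v|^{1+a}$ for all $\theta\in\Theta$ and all $v$. If $a=1$, then $\bar R(T)=O(\log T)$. If $0<a<1$, then $\bar R(T)=O(T^{(1-a)/2})$. The latter order is exact if $\omega(\theta,sv)\ge cs^{1+a}$ for some interior $\theta$, some $v$, and all small $s>0$.*

Our last result allows the environment $N$ parameters, one for each target. Let $V=\{1,\dots,L\}^d$ with nearest-neighbor edges, let $\mathsf S=\{\pm1\}$, and fix $\beta>0$. Set
$$P^*(x,y)=\prod_i\frac{e^{\beta x_iy_i}}{2\cosh\beta},\qquad f^b(x)=-\beta\sum_{i\sim j}x_ix_j-\sum_ib_ix_i, \tag{2}$$
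and $\mathcal F=\{f^b:b\in[-1,1]^V\}$. Let $m(\eta)$ be the magnetization of the Ising model on $\mathbb Z^{d+1}$ with coupling $\beta$ and field $\eta>0$. Let $\beta_c$ be the critical coupling of that model.

**Theorem 3.** *For the network (2) there are $c,C,T_0$, depending only on $d$ and $\beta$, such that for all $L\ge T\ge T_0$,*
$$c\max\big\{\log T,\ \sqrt T\,m(T^{-1/2})\big\}\ \le\ \frac{R_T^*}N\ \le\ C\sum_{j=0}^{\lfloor\log_2T\rfloor}2^{j/2}m(2^{-j/2}). \tag{3}$$
*The upper bound holds for every $L$. In particular, for $L\ge T\ge T_0$,*
$$\frac{R_T^*}{N}\asymp\begin{cases}\log T,&\beta<\beta_c,\\ T^{7/15},&\beta=\beta_c,\ d=1,\\ T^{1/3},&\beta=\beta_c,\ d\ge4,\\ \sqrt T,&\beta>\beta_c.\end{cases}$$
*For $d\in\{2,3\}$ and $\beta=\beta_c$, the regret per agent is $\Omega(T^{1/3})$ and $o(\sqrt T)$.*

## III. Preliminaries

### A. Linearly solvable MDPs

We recall some facts from [3], [4]. The matrix $e^{-f}P^*$ is primitive. Its Perron eigenvalue is $e^{-\lambda(f)}$, and we write its positive eigenvector as $e^{-h_f}$. The optimal policy is the twisted kernel
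$$\check P_f(x,y)=P^*(x,y)\exp\{\lambda(f)-f(x)+h_f(x)-h_f(y)\}. \tag{4}$$
The function $\lambda$ is concave, being a minimum of affine functions. It is smooth, because the eigenvalue is simple, and its derivative at $f$ is $u\mapsto\pi_fu$.

Taking logarithms in (4) shows that any kernels $P_1,\dots,P_\tau$ with finite control cost satisfy
$$\begin{aligned}&\sum_{s=1}^\tau\mathbb E\big[f(X_s)+D(P_s(X_s,\cdot)\|P^*(X_s,\cdot))\big]\\&\quad=\tau\lambda(f)+\mathbb E\big[h_f(X_1)-h_f(X_{\tau+1})\big]+\sum_{s=1}^\tau\mathbb ED\big(P_s(X_s,\cdot)\|\check P_f(X_s,\cdot)\big).\end{aligned} \tag{5}$$
Any two entries of $(e^{-f}P^*)^r$ have ratio at most $e^{r\|f\|_s}\delta^{-rN}$. Hence, for $f\in\mathcal F$,
$$\|h_f\|_s\le CN,\qquad\check P_f(x,y)\ge e^{-CN}\quad\text{whenever }P^*(x,y)>0. \tag{6}$$

### B. Some properties of optimal policies on a network

Fix $g\in\mathcal F$. Let $(Y_s)_{s\in\mathbb Z}$ be the stationary chain with kernel $\check P_g$, and let $\Gamma_g$ be its law. A *site* is an agent–time pair. The *block* $(i,k)$ is the set of sites $\{i\}\times\{k+1,\dots,k+r\}$. Two blocks are *separated* if their agents are at distance at least $3$, or their time intervals are at distance at least $2$.

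The kernel $\check P_g$ is in general nonlocal and may mix very slowly. Its trajectories nevertheless have local conditional laws.

**Proposition 1.** *Given $Y$ outside a set of $n$ sites, each admissible way of filling in these sites has probability at least $(\delta^{\Delta+2}e^{-B}/q)^n$. Finitely many pairwise separated blocks are conditionally independent given $Y$ outside their union.*

*Proof:* Appendix A.

**Proposition 2.** *For all $f,f',u\in\mathcal L$, we have $|\pi_fu-\pi_{f'}u|\le C_1\sqrt N\|u\|$. Consequently,*
$$W(f,u)\le\pi_fu-\pi_{f+u}u\le C_1\sqrt N\|u\|,\qquad\varepsilon(\chi)\le\frac{C_1^2N}{4\chi}. \tag{7}$$
*Moreover, $\|u\|\le r\sqrt N\operatorname{osc}(u)$.*

*Proof:* Appendix B.

For a function $w$ of the trajectory, let
$$\nabla_{i,k}w=w-\mathbb E[w\mid Y\text{ outside the block }(i,k)].$$
For $u\in\mathcal L$, write $u[k]=\sum_{l=1}^ru(Y_{k+l})$. Put $K=(\Delta^2+1)(r+1)$, and define
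$$\mathcal E_l(u,v)=\frac1K\sum_i\mathbb E\big[\nabla_{i,0}u(Y_l)\cdot\nabla_{i,0}v[0]\big],\qquad\mathcal E=\sum_{l=1}^r\mathcal E_l .$$
The form $\mathcal E$ is symmetric and positive semidefinite. Directly from the definition,
$$|\mathcal E_l(u,v)|\le rN\operatorname{osc}(u)\operatorname{osc}(v). \tag{8}$$

**Proposition 3.** *For all $g\in\mathcal F$ and $u\in\mathcal L$, we have $\mathcal E(u,u)\ge c_1\|u\|^2$.*

*Proof:* Appendix C.

**Proposition 4.** *For each $\chi>0$ there is a concave differentiable function $\Lambda$ on the affine hull of $\mathcal F$ such that $\lambda-\varepsilon(\chi)\le\Lambda\le\lambda$ on $\mathcal F$, and*
$$\Lambda(v)\ge\Lambda(f)+\Lambda'(f)(v-f)-\chi\|v-f\|^2\qquad\text{for all }f,v. \tag{9}$$

*Proof:* Appendix D.

## IV. The proposed strategy

Let $\kappa=1/(2+2rB)$ and $c_0=\min\{1,\kappa c_1/4\}$. For $j\ge0$, *epoch* $j$ consists of the times $2^j,\dots,2^{j+1}-1$. We divide it into $n_j$ phases of equal length, where $n_j$ minimizes
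$$Nn+2^j\varepsilon(c_0n)\qquad\text{over }n\in\{1,2,4,\dots,2^j\}. \tag{10}$$
Let $\varepsilon_j=\varepsilon(c_0n_j)$, and let $\Lambda_j$ be given by Proposition 4 with $\chi=c_0n_j$.

Consider a phase of epoch $j$ that begins after $t$ steps. Its length is $\tau=2^j/n_j$.

**The forecast.** For $v\in\mathcal F$, let $v^+=(t\bar f_t+\tau v)/(t+\tau)$, with $t\bar f_t=0$ if $t=0$. At the start of the phase, choose
$$g\in\operatorname*{arg\,max}_{v\in\mathcal F}\big\{\tau\lambda(v)-(t+\tau)\Lambda_j(v^+)\big\}. \tag{11}$$
If $\tau\le2r$, use $P^*$ throughout the phase. Otherwise proceed as follows.

**The local correction.** Number the steps of the phase $1,\dots,\tau$, and its costs $f_1,\dots,f_\tau$. Put
$$e_s=f_s-g,\qquad S_k=\sum_{s\le k}e_s,\qquad U_k=\frac{\kappa}{\tau+k}\,S_{k-1}.$$
Since $\operatorname{osc}(e_s)\le2B$,
$$\operatorname{osc}(U_k)\le\kappa B,\qquad\operatorname{osc}(U_{k+1}-U_k)\le4\kappa B/\tau . \tag{12}$$

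Color the agents greedily with $\Delta^2+1$ colors, so that distinct agents of one color are at distance at least $3$. Sort the blocks $(i,k)$ with $r+1\le k\le\tau-r$ into $K$ classes, some possibly empty, by the color of $i$ and the residue of $k$ modulo $r+1$. Blocks in one class are pairwise separated. For each class $A$, define
$$\frac{dQ_A}{d\Gamma_g}=\prod_{(i,k)\in A}\big(1-\nabla_{i,k}U_k[k]\big),\qquad Q=\frac1K\sum_AQ_A . \tag{13}$$
By (12), each factor is at least $1/2$. In words, we draw an optimal trajectory for $g$, pick a class at random, and resample its blocks with a tilt against the forecast errors seen so far.

**The kernels.** Let $(Z_{r+1},\dots,Z_{\tau+1})$ be distributed as under $Q$. Independently, let $Z_1$ have the law of the state at the start of the phase, which is determined by past costs. Join $Z_1$ to $Z_{r+1}$ by an admissible path, chosen by a fixed rule. At step $s$, use
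$$P_s(x,\cdot)=\text{the law of }Z_{s+1}\text{ given }Z_s=x,$$
with $P_s(x,\cdot)=P^*(x,\cdot)$ if $x$ has probability zero. By induction, $X_s$ and $Z_s$ have the same law. Lemma 1 below shows that this rule is causal.

## V. Proof of Theorem 1

### A. The main idea

Starting a new phase costs $O(N)$. With policies frozen in phases of length $\tau$, one expects a further regret of $N\sqrt{T\tau}$, since the environment can repeat one surprise for a whole phase. Balancing the two terms would give only $NT^{2/3}$.

Under a KL cost, however, a repeated surprise can be exploited. A small local tilt changes the state cost at first order, while the penalty for leaving $\check P_g$ is of second order. Step 1 shows that this yields a gain proportional to the squared forecast error. Step 2 shows that the gain pays for the curvature of $\Lambda_j$. What remains is the cost of starting phases and the smoothing error, which Steps 3 and 4 add up.

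### B. Preliminary lemmas

The lemmas are proved in Appendices E and F. In Lemma 1, the indices range over $r+1\le k\le\tau-r$ and $1\le l\le r$.

**Lemma 1 (Linear response).** *The measure $Q$ is a probability law, and $P_s$ depends only on costs revealed before step $s$. For $u\in\mathcal L$ and $r+1\le s\le\tau$,*
$$\mathbb Eu(X_s)=\pi_gu-\sum_{k+l=s}\mathcal E_l(u,U_k). \tag{14}$$
*Moreover,*
$$\sum_{s=r+1}^\tau\mathbb ED\big(P_s(X_s,\cdot)\|\check P_g(X_s,\cdot)\big)\le\sum_k\mathcal E(U_k,U_k). \tag{15}$$

**Lemma 2 (Gain from forecast errors).** *For every cost sequence,*
$$\sum_{s=1}^\tau\big[\mathcal E(e_s,U_s)-\mathcal E(U_s,U_s)\big]\ge\frac{\kappa}{4\tau}\mathcal E(S_\tau,S_\tau)-CN .$$

### C. Details

**Step 1: The cost of one phase.** Let $\hat f$ be the average state cost in a phase, and let $J$ be the expected total cost of the phase. We claim that, for any forecast $g\in\mathcal F$,
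$$J\le\tau\Big[\lambda(g)+\pi_g(\hat f-g)-c_0\|\hat f-g\|^2\Big]+C_0N. \tag{16}$$

If $\tau\le2r$, then $J\le\tau\pi_g\hat f+\tau BN$. The claim follows from $\lambda(g)\ge\pi_gg$ and $\|\hat f-g\|^2\le CN$.

Now let $\tau>2r$. Write $f_s=g+e_s$ and apply (5) to $g$. By (6), the boundary term and the first $r$ divergences total at most $CN$. For $s\le r$ we have $\mathbb Ee_s(X_s)\le\pi_ge_s+2BN$. Using Lemma 1 for the remaining steps gives
$$J\le\tau\lambda(g)+\pi_gS_\tau+CN+\sum_{k=r+1}^{\tau-r}\Big[\mathcal E(U_k,U_k)-\sum_{l=1}^r\mathcal E_l(e_{k+l},U_k)\Big].$$
By (8) and (12), replacing $\mathcal E_l(e_{k+l},U_k)$ by $\mathcal E_l(e_{k+l},U_{k+l})$ changes that term by at most $CN/\tau$. For each $l$, the index $s=k+l$ omits $2r$ values in $\{1,\dots,\tau\}$, and each omitted term has size at most $CN$. Therefore
$$J\le\tau\lambda(g)+\pi_gS_\tau+CN-\sum_{s=1}^\tau\big[\mathcal E(e_s,U_s)-\mathcal E(U_s,U_s)\big].$$
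Since $S_\tau=\tau(\hat f-g)$, Lemma 2 and Proposition 3 give (16).

**Step 2: Using the forecast.** Write $\Lambda=\Lambda_j$. The first-order condition for (11), in the direction of $\hat f\in\mathcal F$, is
$$\pi_g(\hat f-g)\le\Lambda'(g^+)(\hat f-g).$$
We have $\hat f^+=\bar f_{t+\tau}$ and $\hat f^+-g^+=\tau(\hat f-g)/(t+\tau)$. Also, $\chi=c_0n_j$ satisfies $\chi\tau=c_02^j\le c_0(t+\tau)$. Hence (9) yields
$$\tau\Big[\pi_g(\hat f-g)-c_0\|\hat f-g\|^2\Big]\le(t+\tau)\big[\Lambda(\bar f_{t+\tau})-\Lambda(g^+)\big].$$
By Proposition 4 and concavity,
$$\tau\lambda(g)\le\tau\varepsilon_j+\tau\Lambda(g)\le\tau\varepsilon_j+(t+\tau)\Lambda(g^+)-t\Lambda(\bar f_t),$$
where the last term is absent if $t=0$. Substituting both bounds in (16), we get
$$J\le(t+\tau)\Lambda_j(\bar f_{t+\tau})-t\Lambda_j(\bar f_t)+\tau\varepsilon_j+C_0N. \tag{17}$$

**Step 3: Summing over complete epochs.** Sum (17) over epoch $j$, and let $t_j=2^j-1$. Use $\Lambda_j\le\lambda$ at the end of the epoch and $\Lambda_j\ge\lambda-\varepsilon_j$ at its start. The expected cost of the epoch is then at most
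$$t_{j+1}\lambda(\bar f_{t_{j+1}})-t_j\lambda(\bar f_{t_j})+2^{j+1}\varepsilon_j+C_0Nn_j .$$
Consequently, for every $M\ge0$,
$$R_{t_{M+1}}\le C\sum_{j=0}^M\big(Nn_j+2^j\varepsilon_j\big). \tag{18}$$

**Step 4: Arbitrary horizons and tuning.** Given $T$, let $M=\lfloor\log_2T\rfloor$. Extend the cost sequence to time $t_{M+1}$ by repeating $\bar f_T$. This changes neither the average state cost nor the first $T$ actions. By (5) and (6), the added steps cost at least $(t_{M+1}-T)\lambda(\bar f_T)-CN$. Thus $R_T\le R_{t_{M+1}}+CN$.

It remains to bound the minimum in (10). Fix $\chi\ge1$.

- If $\chi\le c_02^j$, take the least power of two $n$ with $c_0n\ge\chi$. Then $n\le2\chi/c_0$ and $\varepsilon(c_0n)\le\varepsilon(\chi)$.
- If $\chi>c_02^j$, take $n=2^j$. By (7), the value of (10) is at most $CN2^j\le C'N\chi$.

In both cases, $Nn_j+2^j\varepsilon_j\le C[N\chi+2^j\varepsilon(\chi)]$. Together with (18), this proves the first inequality in (1). The second follows from (7) on taking $\chi=2^{j/2}$. ∎

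*Remark 2.* The number of phases is at most a constant times the per-agent bound in (1). For a fixed network, smoothness of $\lambda$ and (7) give $\varepsilon(\chi)=0$ for large $\chi$. The strategy then has regret $O(\log T)$, the rate anticipated in [5], and uses only $O(\log T)$ phases.

*Remark 3.* For the bound $O(N\sqrt T)$ alone, a concave program can replace (11). Subtract constants from the costs so that $\pi_0f=0$ on $\mathcal F$. Use phases of one length $\tau=\lceil\sqrt T\rceil$, padding the last as in Step 4. Let $g$ maximize
$$t\lambda(v)-(c_0t^2/\tau)\|v-\bar f_t\|^2$$
over $v\in\mathcal F$, and call the maximum $\Psi_t$. For $t>0$, the first-order condition gives $\tau\pi_g(\hat f-g)\le2c_0t\langle g-\bar f_t,\hat f-g\rangle$. Evaluating the next program at $g$ and using (16) gives $J\le\Psi_{t+\tau}-\Psi_t+C_0N$. The first phase costs at most $\Psi_\tau+CN\tau$, and Proposition 2 gives $\Psi_t\le t\lambda(\bar f_t)+CN\tau$. Summing yields $R_T\le CN\sqrt T$.

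## VI. Lower bounds and phase transitions

### A. Proof of Theorem 2

Let $f_t=f+\xi_tu$, where the $\xi_t$ are independent fair signs. Since $X_t$ is independent of $\xi_t$, (5) and (6) give $\mathbb EC_T\ge T\lambda(f)-CN$ for every strategy.

The function
$$w(s)=2\lambda(f)-\lambda(f+su)-\lambda(f-su)=W(f,su)+W(f,-su)$$
is even and convex. Let $\bar\xi$ be the average of the signs. Hölder's inequality gives
$$\mathbb E|\bar\xi|\ge(\mathbb E\bar\xi^2)^{3/2}(\mathbb E\bar\xi^4)^{-1/2}\ge\eta.$$
By symmetry and Jensen's inequality,
$$\lambda(f)-\mathbb E\lambda(\bar f_T)=\tfrac12\mathbb Ew(|\bar\xi|)\ge\tfrac12w(\eta).$$
The worst-case regret is at least the average regret, so the theorem follows. ∎

*Remark 4.* This cost sequence is exchangeable, as is the one in Appendix G. Thus $\mathbb E[f_t|\bar f_T]=\bar f_T$. By (5) and (6), the policy $\check P_{\bar f_T}$ started at $x_1$ has conditional expected cost at most $T\lambda(\bar f_T)+CN$. Both lower bounds therefore hold against stationary unichain policies started at $x_1$.

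### B. Proof of Corollary 1

The concave functions $\theta\mapsto\lambda(f^\theta)/N$ converge uniformly on compact sets. If $\theta\pm v\in\Theta$, Theorem 2 gives
$$\bar R(T)\ge\tfrac T2\,\omega\big(\theta,v/\sqrt{3T}\big)-C .$$
At a point of nondifferentiability, some direction $v$ has $\omega(\theta,sv)\ge cs$ for all $s>0$. This proves the lower bounds in parts 1 and 3. The upper bound in part 1 is Theorem 1.

For $u=f^{\theta+v}-f^\theta$, Proposition 2 gives $W(f^\theta,u)\le CN|v|$. Hence only $|v|\le C/\chi$ matters in the definition of $\varepsilon(\chi)$. Bounding $W(f^\theta,u)$ by $W(f^\theta,u)+W(f^\theta,-u)$, we obtain
$$\limsup_N\frac{\varepsilon(\chi)}N\le\sup_{\theta\in\Theta,\ |v|\le C/\chi}\big\{\omega(\theta,v)-c\chi|v|^2\big\}. \tag{19}$$

In part 2, $\omega(\theta,sv)/s$ decreases to $0$ as $s\downarrow0$. By Dini's theorem, the convergence is uniform over $\theta\in\Theta$ and $|v|=1$. So (19) is $o(1/\chi)$. Take $\chi=\max\{1,\gamma2^{j/2}\}$ in (1), let $T\to\infty$, and then let $\gamma\downarrow0$.

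In part 3 with $a<1$, (19) is $O(\chi^{-(1+a)/(1-a)})$, and we take $\chi=2^{j(1-a)/2}$. With $a=1$, it vanishes for a large constant $\chi$. ∎

### C. Proof of Theorem 3

Here $r=1$. Up to the factor $(2\cosh\beta)^{-N}$, the matrix $e^{-f^b}P^*$ is the transfer matrix of the Ising model on $V\times\mathbb Z$, with coupling $\beta$ and field $b_i$ along $\{i\}\times\mathbb Z$. For $b\in\mathbb R^V$, let
$$\Phi(b)=N\log(2\cosh\beta)-\lambda(f^b),\qquad m_i(b)=\frac{\partial\Phi}{\partial b_i}(b)=\sum_x\pi_{f^b}(x)\,x_i .$$
By the Perron–Frobenius theorem, $m_i(b)$ is the limit as $M\to\infty$ of the mean spin at $(i,0)$ in $V\times[-M,M]$, with free boundary conditions. The following inequalities for finite ferromagnets therefore pass to the limit.

- **(a)** $m_i(b)$ is nondecreasing in every coordinate of $b$ (FKG; see [17, Ch. 3]).
- **(b)** For $b,v\ge0$, the map $s\mapsto m_i(b+sv)$ is concave on $s\ge0$ (GHS [18]).
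- **(c)** For $\eta>0$, $m_i(\eta\mathbf 1)\le m(\eta)$ (Griffiths; see [17, Ch. 3]).
- **(d)** For arbitrary $b$ and $v\ge0$, $m_i(b+v)-m_i(b-v)\le m_i(v)-m_i(-v)=2m_i(v)$ (Ding, Song and Sun [19, Thm. 1.1]).

Likewise, $m$ is concave on $(0,\infty)$ and $m(\eta)\ge\tanh\eta$. On this interval, $m$ is the derivative of the pressure $\psi$ of the model on $\mathbb Z^{d+1}$.

**Upper bound.** Let $u(x)=-\sum_iu_ix_i$, and identify $u$ with its coefficient vector. Put $v_i=|u_i|$. By (7), (a) and (d),
$$W(f^b,u)\le\sum_iu_i\big[m_i(b+u)-m_i(b)\big]\le2\sum_iv_im_i(v).$$

Fix $0<\eta\le1$, and let $H$ be the Hessian of $\Phi$ at $\eta\mathbf 1$. It is symmetric, and its entries are nonnegative by (a). Since $m_i(0)=0$, (b) and (c) bound its row sums by $m(\eta)/\eta$. Its operator norm is therefore at most $m(\eta)/\eta$. By (a)–(c),
$$m_i(v)\le m_i(\eta\mathbf 1+v)\le m(\eta)+(Hv)_i .$$
Using $2v_i\le\eta+v_i^2/\eta$, we conclude that
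$$W(f^b,u)\le N\eta\,m(\eta)+\frac{3m(\eta)}{\eta}\|u\|^2 .$$
Thus $\chi=3m(\eta)/\eta\ge1$ satisfies $\varepsilon(\chi)\le N\eta\,m(\eta)$. Taking $\eta=2^{-j/2}$ in the $j$th term of (1) proves the upper bound in (3).

**Lower bound.** Tile $\mathbb Z^d$ by copies of $V$, and delete the edges between tiles. This removes $dN/L$ edges per tile and time step, so
$$|\Phi(\eta\mathbf 1)-N\psi(\eta)|\le\beta dN/L\qquad\text{for all }\eta.$$
Concavity of $m$ gives $\psi(\eta)-\psi(0)\ge\eta\,m(\eta)/2$. Apply Theorem 2 with $f=f^0$, $u(x)=-\sum_ix_i$ and $\eta=(3T)^{-1/2}$. For $L\ge T$,
$$\frac{R_T^*}N\ge\frac TN\big[\Phi(\eta\mathbf 1)-\Phi(0)\big]-C\ge\frac16\sqrt T\,m(T^{-1/2})-C' .$$
Appendix G shows that also $R^*_T/N\ge c\log T-C$. For $T\ge T_0$, these two bounds give the lower bound in (3).

**The rates.** We substitute into (3) the following known behavior of $m(\eta)$ as $\eta\downarrow0$.

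- For $\beta<\beta_c$, the susceptibility is finite [20], so $m(\eta)\le C\eta$ by GHS.
- For $\beta>\beta_c$, we have $m(\eta)\ge m(0+)>0$.
- At $\beta_c$ on $\mathbb Z^2$, we have $m(\eta)\asymp\eta^{1/15}$ [21, Thm. 1.1]. This gives the exponent $\frac12-\frac1{30}=\frac7{15}$.
- At $\beta_c$ with $d\ge2$, we have $m(\eta)\ge c\eta^{1/3}$ [20] and $m(0+)=0$ [22]. If $d+1\ge5$, then also $m(\eta)\le C\eta^{1/3}$ [23].

These give all the stated rates. ∎

## VII. Conclusion and future work

Online KL control of a bounded-degree network costs $O(\sqrt T)$ regret per agent, however slowly its optimal policies mix. This rate is attained at first-order phase transitions, and continuous transitions give intermediate powers of $T$. Logarithmic regret, which holds for every fixed network, need not hold uniformly in its size.

Several questions remain. For planar arrays, (3) reduces the critical regret exponent to the magnetization exponent of the three-dimensional Ising model, which is not known rigorously. It would be useful to know when our rates are attainable with local communication only, as in [7]. It is also open what happens when each agent observes only the cost it has paid.

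## Appendix

### A. Proof of Proposition 1

Take a time window that contains the given sites in its interior. In a product of the kernels (4), the terms $h_g$ telescope. Given the states at the ends of the window, the law of the trajectory is therefore proportional to
$$\prod_se^{-g(y_s)}\prod_jp_j(y_{s+1,j}|y_{s,\partial j}).$$
Each site occurs in at most $\Delta+2$ of the factors $p_j$, and these lie in $[\delta,1]$ on admissible trajectories. Changing $n$ sites changes $\sum_sg(y_s)$ by at most $nB$. There are at most $q^n$ ways to fill in the sites, which proves the first claim.

Since $g$ is local, the density is a product of factors, each involving one neighborhood $\partial j$ and at most two consecutive times. No such factor meets two separated blocks. This proves the second claim. ∎

### B. Proof of Proposition 2

Let $o_i(u)$ be the largest absolute increment of $u$ over the moves of $i$. Each agent has at most $C$ moves, so
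$$c\sum_io_i(u)^2\le\|u\|^2\le\sum_io_i(u)^2\le r^2N\operatorname{osc}(u)^2. \tag{20}$$

Let $y,y'$ be admissible two-sided trajectories that differ only in agent $i$. By the choice of $r$, for each $k$ there is an admissible trajectory $z^k$ that equals $y'$ up to time $k$, equals $y$ from time $k+r$ on, and leaves the other agents unchanged. The trajectories $z^k$ and $z^{k+1}$ differ only in the block $(i,k)$. Passing from $z^0$ to $z^{M-r}$ gives
$$\Big|\sum_{s=1}^M[u(y_s)-u(y'_s)]\Big|\le M\,o_i(u)+2r\operatorname{osc}(u).$$

Admissibility is a separate condition on each agent. For arbitrary admissible $y,y'$, we may thus change one agent at a time and add these bounds. Draw $y$ and $y'$ from the stationary chains with kernels $\check P_f$ and $\check P_{f'}$. Take expectations, divide by $M$, and let $M\to\infty$. By (20) and the Cauchy–Schwarz inequality,
$$|\pi_fu-\pi_{f'}u|\le\sum_io_i(u)\le C_1\sqrt N\|u\|.$$
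Finally, concavity gives $\lambda(f)\le\lambda(f+u)-\pi_{f+u}u$, and (7) follows. ∎

### C. Proof of Proposition 3

Fix $i$ and a move $(y,y')$ whose increment has size $o_i(u)$. Consider the sites with agents within distance $2$ of $i$ and times $-r+1,\dots,2r$. Whatever the admissible trajectory is elsewhere, some admissible filling of these sites agrees with $y$ at times $0,\dots,r+1$. By Proposition 1, with probability at least $c$, the trajectory $Y$ agrees with $y$ at all sites of the move outside the block $(i,0)$.

On this event, condition on everything outside that block. By Proposition 1 again, the fillings given by $y$ and $y'$ each have probability at least $c$. The resulting values of $u[0]$ differ by $o_i(u)$. Hence $\mathbb E(\nabla_{i,0}u[0])^2\ge c'o_i(u)^2$. Sum over $i$ and use (20). ∎

### D. Proof of Proposition 4

By Proposition 2, the function $f\mapsto\lambda(f)-\pi_0f$ is Lipschitz for $\|\cdot\|$. In particular, it is constant in directions of zero seminorm. Subtract the linear function $f\mapsto\pi_0f$, which does not change $W$, and pass to the quotient by these directions. We may then assume that $\lambda$ is concave, differentiable and Lipschitz on a Euclidean affine space. The linear function is added back at the end.

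Following [14], define
$$\phi(a)=\inf_u\{\lambda(a+u)+\chi\|u\|^2\},\qquad\Lambda(f)=\max_a\{\phi(a)-\chi\|f-a\|^2\}.$$
The function $\phi$ is finite, Lipschitz and concave. So the maximum is attained, and $\Lambda$ is concave.

If $a$ attains the maximum at $f$, then $v\mapsto\phi(a)-\chi\|v-a\|^2$ is a minorant of $\Lambda$ that touches it at $f$. This proves differentiability and (9). Taking $u=f-a$ in the infimum shows that $\Lambda\le\lambda$.

For $f\in\mathcal F$, let $p$ be the gradient of $\lambda$ at $f$, and put $a=f+p/(2\chi)$. For every $u$,
$$\lambda(f+u)+\chi\|f+u-a\|^2=\lambda(f)-W(f,u)+\chi\|u\|^2+\chi\|f-a\|^2 .$$
Hence $\phi(a)\ge\lambda(f)-\varepsilon(\chi)+\chi\|f-a\|^2$, and so $\Lambda(f)\ge\lambda(f)-\varepsilon(\chi)$. ∎

### E. Proof of Lemma 1

Fix a class $A$, and condition on the trajectory outside its blocks. Under $\Gamma_g$, these blocks are then independent. Thus $\zeta_{i,k}=\nabla_{i,k}U_k[k]$ is a mean-zero function of the block $(i,k)$ alone. It follows that $Q_A$ is a probability law with the same marginal as $\Gamma_g$ outside $A$. Under $Q_A$, the blocks remain conditionally independent, with densities $1-\zeta_{i,k}$.

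In the joint law of the states at times $s$ and $s+1$, blocks that meet neither time integrate out. The remaining blocks have $k\le s$, and $U_k$ uses only costs revealed before step $k$. The law of $Z_{r+1}$ is $\pi_g$, so the first $r$ kernels use no costs from the current phase. This proves causality.

No term of a local function $u(Y_s)$ meets two blocks of $A$. Therefore
$$u(Y_s)=\mathbb E_{\Gamma_g}[u(Y_s)\mid Y\text{ outside }A]+\sum_{(i,k)\in A}\nabla_{i,k}u(Y_s).$$
Under $Q_A$, the first term has mean $\pi_gu$. The term indexed by $(i,k)$ has mean $-\mathbb E_{\Gamma_g}[\zeta_{i,k}\nabla_{i,k}u(Y_s)]$, which vanishes unless $1\le s-k\le r$. Averaging over $A$ and using stationarity gives (14).

Since $(1-\zeta)\log(1-\zeta)\le-\zeta+\zeta^2$, convexity of the divergence gives
$$D(Q\|\Gamma_g)\le\frac1K\sum_AD(Q_A\|\Gamma_g)\le\frac1K\sum_{i,k}\mathbb E_{\Gamma_g}\zeta_{i,k}^2=\sum_k\mathcal E(U_k,U_k).$$
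By the chain rule,
$$D(Q\|\Gamma_g)\ge\sum_{s=r+1}^\tau\mathbb ED\big(\operatorname{Law}(Z_{s+1}|Z_{r+1},\dots,Z_s)\,\|\,\check P_g(Z_s,\cdot)\big).$$
By convexity, conditioning on $Z_s$ alone can only decrease each term. This proves (15). ∎

### F. Proof of Lemma 2

Write $|u|^2=\mathcal E(u,u)$ and $a_s=\kappa/(\tau+s)$, so that $U_s=a_sS_{s-1}$. We have
$$2\mathcal E(e_s,S_{s-1})=|S_s|^2-|S_{s-1}|^2-|e_s|^2.$$
Summation by parts shows that the sum in the lemma equals
$$\frac{a_\tau}2|S_\tau|^2+\sum_{s=1}^{\tau-1}\Big(\frac{a_s-a_{s+1}}2-a_{s+1}^2\Big)|S_s|^2-\sum_{s=1}^\tau\frac{a_s}2|e_s|^2 .$$
The first coefficient is $\kappa/(4\tau)$. The middle sum is nonnegative, because $a_s-a_{s+1}\ge a_{s+1}^2/\kappa$ and $\kappa\le1/2$. The last sum is at most $CN$, by (8) and $\sum_sa_s\le\kappa$. ∎

### G. The logarithmic lower bound in Theorem 3

Draw $\theta$ uniformly from $[-1,1]$. Given $\theta$, let $\xi_1,\xi_2,\dots$ be independent signs with mean $\theta$. Put $f_t=f^{\xi_t\mathbf 1}$ and $g=f^{\theta\mathbf 1}$. Given $\theta$, the sign $\xi_t$ is independent of $X_t$, and concavity gives $\mathbb E[\lambda(\bar f_T)|\theta]\le\lambda(g)$. By (5) and (6), the average regret of any strategy is at least
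$$\sum_{t=1}^Td_t-CN,\qquad d_t=\mathbb ED\big(P_t(X_t,\cdot)\|\check P_g(X_t,\cdot)\big).$$

Fix $t\ge2$, and condition on $\theta$ and $\xi=(\xi_1,\dots,\xi_{t-1})$. Let $\mu$ be the law of $(X_{t-1},X_t,X_{t+1})$. It depends only on $\xi$. Let $\nu$ have the same first marginal and the transition kernel $\check P_g$. Then $d_{t-1}+d_t=\mathbb ED(\mu\|\nu)$.

Choose an independent set $I\subset V$ with $|I|\ge N/2$. Let $\Omega$ consist of all coordinates of the triple except $X_{t,i}$, $i\in I$. Under $\nu$, these excluded spins are independent given $\Omega$. Their means are $\tanh(\theta+w_i)$, where $w_i$ is a function of $\Omega$ with $|w_i|\le(2d+2)\beta$.

The divergence from a product law is at least the sum of the marginal divergences. The chain rule and Pinsker's inequality thus give
$$d_{t-1}+d_t\ge\frac12\sum_{i\in I}\mathbb E\big(\mathbb E_\mu[X_{t,i}|\Omega]-\tanh(\theta+w_i)\big)^2 .$$
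Given $\xi$, the variable $\theta$ is independent of $\Omega$. The slope of $\tanh$ is bounded below on the relevant interval. Each summand is therefore at least
$$c\,\mathbb E\operatorname{Var}(\theta|\xi)=\frac{2c}{3(t+1)},$$
by the variance formula for the beta posterior. Summing over $t$ gives $R_T^*\ge cN\log T-CN$. ∎
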